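# Optimal Online Algorithms for the Multi-level Ski-rental Problem with Expiring Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rent-or-buy problems whose payment options are only partially ordered. Our main example adds expiration to the multi-level ski-rental problem: a pass covers a group of items from one of $L$ nested scopes for one of $K$ durations. We prove that the optimal deterministic competitive ratio is exactly $KL$, and that the optimal randomized ratio is $\Theta\big(\log\binom{K+L}{K}\big)$. Thus the randomized ratio is logarithmic for either hierarchy alone, but linear when $K=L$. The binomial coefficient counts the antichains among the payment options, and this reflects a general law. For every partial order of options with $2^\Lambda$ antichains, the optimal randomized ratio is $\Lambda$ up to factors polylogarithmic in $\Lambda$. Finally, we determine up to a constant factor the best robustness of a $(1+\theta)$-consistent algorithm that receives a predicted purchase plan.

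## 1 Introduction

Customers often have to choose a payment plan before they know how much they will consume. The *ski-rental* problem is the simplest model of this choice. Its optimal competitive ratio (CR) is $2$ for deterministic algorithms and $e/(e-1)$ for randomized ones (Karlin et al. 1988, 1994).

Price lists usually have more structure. In the *two-level ski-rental* problem of Wu, Bao, and Yuan (2021), the user may rent, buy one item, or buy a combo of all items. Zhang et al. (2024) give a 3-competitive algorithm and a learning-augmented algorithm for it, and they ask for lower bounds and optimal trade-offs. Their motivating examples are cloud reservations and digital subscriptions.

However, reservations and subscriptions expire, and this changes the problem. In the two-level model the options form a chain, since each contains the previous one. A yearly pass for one service and a monthly pass for all services are incomparable. We therefore ask how the structure of a price list determines the cost of not knowing the future. Our contributions are as follows.

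*First*, we solve the problem with $L$ nested scopes and $K$ durations. With $m=\min\{K,L\}$ and $M=\max\{K,L\}$, the optimal deterministic CR is $KL$ and the optimal randomized CR is
$$\Theta\Big(\log\binom{K+L}{K}\Big)=\Theta\big(m\log(1+M/m)\big).$$
The upper bounds do not depend on the prices, the number of items, or the horizon. The lower bounds allow unlimited computation.

*Second*, we treat every partial order of payment options. If it has $2^\Lambda$ antichains, the optimal randomized CR lies between $\Omega(\Lambda/\log^2(1+\Lambda))$ and $O(\Lambda\log(1+\Lambda))$.

*Finally*, for $K,L\ge2$, we show that $(1+\theta)$-consistency multiplies the best worst-case guarantee by $\Theta(1/\theta)$, with or without randomization.

**Related Work.** The case $L=1$ is the *parking permit problem* of Meyerson (2005), who proves bounds of $\Theta(K)$ and $\Theta(\log K)$. Coester and Turoczy (2026) sharpen these to $K$ and $\ln K+\ln\ln K+O(1)$, and show that fractional solutions can be rounded online without loss. Hu et al. (2015) study a two-dimensional version whose second dimension is capacity.

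General algorithms for online set cover (Alon et al. 2009; Buchbinder and Naor 2009) and set cover leasing (Abshoff et al. 2014) apply to our problem, but their logarithmic guarantees grow with the size of the instance. So do recent guarantees for structured set systems (Bhore, Gupta, and Kumar 2026). The size-independent bound given by the standard primal-dual method is the number of options, here $KL$. Doron-Arad and Naor (2026) prove strong randomized lower bounds for unrestricted set systems.

Our lower bound borrows four ideas. Its geometry adapts the rectangles that Pach and Tardos (2013) use for $\varepsilon$-nets. Its labels are in the style of dictatorship gadgets for path deletion (Svensson 2013). It uses memoryless demand, as Meyerson does. It also merges components under random relabelings, as Lu, Xiao, and Fang (2026) do for online vertex cover. The new difficulty is to obtain an online lower bound inside a fixed, known product of two hierarchies, with demands in chronological order.

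For predictions, see Purohit, Svitkina, and Kumar (2018) and Wei and Zhang (2020) on ski rental, and Coester, Tudose, and Turoczy (2026) on laminar covering.

## 2 System Model and Problem Formulation

**System Model.** In the *$(K,L)$-problem*, a finite set of items has $L$ partitions into groups, called *scopes*. Each scope refines the next. There are also $K$ durations $D_1<\dots<D_K$. A *pass* covers one group during $D_j$ consecutive time-slots. It may start in any slot, and its positive price depends on the scope, the group, and $j$. A demand is a pair (item, slot), and demands arrive in chronological order. Several demands may share a slot.

More generally, let $P$ be a finite nonempty partially ordered set of *types*. A *$P$-catalog* specifies, for each type $a$, a partition of the possible demands into passes $R$ with prices $c(R)>0$. If $a\le b$, the partition of $a$ must refine that of $b$. We write $R_a(\xi)$ for the pass of type $a$ containing demand $\xi$. The two-level ski-rental problem is a catalog for the chain rent $<$ single $<$ combo. The types of the $(K,L)$-problem form the *grid* $[K]\times[L]$, ordered coordinatewise.

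Let $\Lambda(P)$ be the binary logarithm of the number of antichains of $P$, including the empty one. For the grid, $\Lambda=\log_2\binom{K+L}{K}=\Theta(m\log(1+M/m))$.

**Problem Formulation.** The user knows the price list and receives a finite demand sequence $\mathbf D$ online. Each demand must be covered by a purchased pass when it arrives. There are no refunds, and the goal is to minimize the total price paid.

**Competitive Ratio.** An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathit{OPT}(\mathbf D)$ for every fixed $\mathbf D$, where $\mathit{OPT}$ is the offline optimum. We write $\rho(K,L)$ and $\rho(P)$ for the optimal randomized CR, taking the supremum over price lists. Their deterministic counterparts are denoted by $\rho_{\det}$.

## 3 Robust Online Algorithm

**Indicative Cost and Purchase Threshold.** Each arriving demand $\xi$ receives a charge $y_\xi\ge0$. The *indicative cost* of a pass is
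$$\psi(R)=\frac1{c(R)}\sum_{\xi\in R}y_\xi .$$
Each pass has an independent random *threshold* in $[0,1]$, with a continuously differentiable distribution function $F$ satisfying $F(0)=0$ and $F(1)=1$. A pass is *marked* once its indicative cost reaches its threshold.

**Algorithm Description.** The algorithm skips a marked pass whenever a pass above it is also marked.

> **Algorithm 1: Maximal Marked Pass (MMP).** When demand $\xi$ arrives:
>
> 1. Raise $y_\xi$ from $0$ until $\psi(R_a(\xi))=1$ for some type $a$.
> 2. If $\xi$ is uncovered, choose a maximal type $a$ among those for which $R_a(\xi)$ is marked, and buy $R_a(\xi)$.

Step 1 is executed even for covered demands, so the charges are deterministic. It guarantees that Step 2 finds a marked pass.

**Competitive Analysis.**

**Theorem 3.1.** *With a suitable $F$, MMP gives*

1. $\rho(K,L)=O\big(\log\binom{K+L}{K}\big)$;
2. $\rho(P)=O(\Lambda\log(1+\Lambda))$ *for every $P$, where $\Lambda=\Lambda(P)$.*

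*Proof sketch.* The full proof is in Appendix B. The cost per unit of charge is controlled by the maximal marked types, which form a random antichain. Its entropy is at most $\Lambda$ bits, and a matching choice of $F$ gives part 2. For the grid, we take $F(\psi)=\psi^{4+\ln(M/m)}$ and count along diagonals. The contributions of small marking probabilities then form a geometric series. ∎

## 4 Lower Bounds

All lower bounds in this section hold with prices that depend only on the type and are nondecreasing in it.

**Theorem 4.1.** $\rho_{\det}(K,L)=KL$, *and* $\rho_{\det}(P)=|P|$ *for every $P$.*

*Proof sketch.* The full proof is in Appendix C. The upper bounds are standard. For the lower bound, each new duration adds $L$ to the ratio. The adversary replays the previous game on a subtree of items, replacing every branch for which the user buys a new pass. ∎

**Theorem 4.2.** *We have*

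1. $\rho(K,L)=\Omega\big(\log\binom{K+L}{K}\big)$;
2. $\rho(P)=\Omega(\Lambda/\log^2(1+\Lambda))$ *for every $P$, where $\Lambda=\Lambda(P)$.*

*Proof sketch.* The full proof is in Appendices D–F and has three steps.

1) Using $d$ incomparable types, we build a demand set with many cheap near-covers, indexed by *colors*. Each demand is missed by very few colors. Nevertheless, a full cover costs $\Omega(d)$ times as much as a near-cover.

2) The offline user fixes colors and buys lifetime passes for the few items they miss. The online user cannot imitate this, because groups of items are repeatedly merged under random permutations of the colors. Replacing each type by a chain of $h$ types raises the bound to $\Omega(d\log(h+1))$.

3) We find suitable pairwise incomparable chains in the grid, and in every order with many antichains. ∎

**Remark 4.1.** If passes can be bought fractionally, the algorithm of Buchbinder and Naor (2009) has CR $O(\log(1+KL))$ after the alignment in Appendix B. Hence online rounding, which is lossless for $L=1$, must lose a factor $\Omega(K/\log K)$ when $K=L$.

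## 5 Learning-augmented Online Algorithm

### 5.1 Machine Learning Predictions

When passes expire, total demands no longer determine the optimum. We therefore let the prediction be a *plan*, that is, a finite set of passes. Complete the plan by adding a cheapest pass for each demand it misses. The error $\eta$ is the price of the completed plan minus $\mathit{OPT}(\mathbf D)$.

An algorithm is *$\alpha$-consistent* if its CR is at most $\alpha$ when $\eta=0$. It is *$\beta$-robust* if its CR is at most $\beta$ for every prediction.

### 5.2 Design of Learning-augmented Algorithm

*Follow the Prediction* (FTP) serves an uncovered demand with a pass of the plan if possible, and with a cheapest pass otherwise. It pays at most $\mathit{OPT}(\mathbf D)+\eta$. We combine it with a $\rho$-competitive algorithm by a standard switching rule (cf. Mahdian, Nazerzadeh, and Saberi 2012).

> **Algorithm 2.** Fix $\theta\in(0,1]$ and simulate both algorithms. After they process a demand, let $a$ be the total cost of the $\rho$-competitive algorithm and $f$ that of FTP. If $a\le\theta f$, serve the demand with the former's pass. Otherwise use FTP's pass.

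### 5.3 Analysis of Learning-augmented Algorithm

**Theorem 5.1.** *The CR of Algorithm 2 is at most*
$$\min\Big\{(1+\theta)\Big(1+\frac{\eta}{\mathit{OPT}(\mathbf D)}\Big),\ \Big(1+\frac1\theta\Big)\rho\Big\}.$$
*For $K,L\ge2$, the best robustness of a $(1+\theta)$-consistent algorithm is $\Theta(KL/\theta)$ deterministically and $\Theta\big(\theta^{-1}\log\binom{K+L}{K}\big)$ with randomization.*

*Proof sketch.* The full proof is in Appendix G. For the lower bounds, we predict one pass that covers everything. Repeated hard instances force a consistent algorithm to buy it while the optimum is still small. ∎

## 6 Conclusion

The deterministic CR of a price structure counts its types, while the randomized CR is governed by the logarithm of its number of antichains. For scopes and durations, the latter statement holds up to a constant factor. For general orders a polylogarithmic gap in $\Lambda$ remains, and we conjecture that $\rho(P)=\Theta(\Lambda(P))$. Our hard instances have very many items, so the dependence on a moderate number of items is also open.

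## A Preliminary Results

**Conventions.** By postponing purchases, we may assume that an algorithm is *lazy*. It buys only when a demand is uncovered, and then buys one pass covering that demand. For randomized lower bounds, it suffices to give a finite input distribution on which every deterministic algorithm satisfies $\mathbb E[\mathit{ALG}]\ge\rho\,\mathbb E[\mathit{OPT}]$.

Our constructions use only some of the types. An unused type below a used type gets the least price of a used type above it. Every other unused type gets a common price exceeding all these prices and the cost of covering every possible input by used types. Purchases of unused types can then be replaced at no extra cost, so we ignore them.

**Concentration.** Suppose a function of $n$ independent variables changes by at most $1$ when one variable changes. Then it deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/n}$ (McDiarmid 1989). Applying this to the distance from a set gives the following fact. For fixed $\alpha,\delta>0$ and large $n$, the Hamming $\alpha n$-neighborhood of any subset of $\mathbb Z_r^n$ of density at least $\delta$ has density at least $1-\delta$.

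**Lemma A.1.** *Let $\mathcal T_1,\dots,\mathcal T_q$ be nested partitions, finest first, of $\tau\ge2$ steps into runs of consecutive steps. Put $D_i=\tau^i$. The steps can be placed in slots so that every run of $\mathcal T_i$ fits in $D_i$ consecutive slots, and no $D_i$ consecutive slots meet two such runs. The slot of a step depends only on the partitions up to that step.*

*Proof.* Place consecutive steps $\tau^i$ slots apart, where $i$ is the largest index for which $\mathcal T_i$ separates them, or $i=0$ if there is none. The ends of a run of $\mathcal T_i$ are at most $(\tau-1)\tau^{i-1}<D_i$ apart. Different runs are at least $D_i$ apart. ∎

Next we give a version of Meyerson's memoryless input. Fix $h\ge1$, and put $S=h^22^h$ and $Z=\mathbb Z_S^h$, with digits numbered $0,\dots,h-1$. For $0\le j<h$, a *$j$-block* is a class of words agreeing in all digits numbered $j$ or higher.

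A *walk* $z(1),\dots,z(S)$ starts at a uniform word. Step $s$ adds $1$ to digit $J_s$, where the $J_s\in\{0,\dots,h-1\}$ are independent and $\Pr[J_s\ge j]=2^{-j}$ for $j<h$. Each $z(s)$ is uniform. A walk never returns to a block it has left.

**Lemma A.2.**

1. *Given $z(1),\dots,z(s)$, the expected number of $s'\ge s$ with $z(s')$ in the $j$-block of $z(s)$ is at most $2^j$.*
2. *If a $j$-block costs $2^j$, the cheapest cover of the walk has expected cost at most $\kappa S$, where $\kappa=O(1/\log(h+1))$.*

*Proof.* Each step leaves the current $j$-block with probability $2^{-j}$, which gives part 1.

For part 2, take $\kappa=1$ if $h<16$. Otherwise put $\lambda=\lfloor\frac14\log_2h\rfloor$. Call a $j$-block *heavy* if it contains at least $\lambda2^j$ words of the walk. The maximal heavy blocks are disjoint, so they cost at most $S/\lambda$. Buy them, and cover each remaining word at price $1$.

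Fix $s\le S-\lambda2^h$, and extend the sequence $(J_i)$ indefinitely. Let $X_j$ count the steps from $s$ up to and including the first with $J_i\ge j$. If $X_j\ge\lambda2^j$, then $z(s)$ lies in a heavy block.

Condition on $X_0,\dots,X_{j-1}$, where $1\le j<h$. The step ending $X_{j-1}$ uses digit exactly $j-1$ with probability $1/2$. The next $\lambda2^j$ steps all use digits below $j$ with probability at least $4^{-\lambda}\ge h^{-1/2}$. Hence $z(s)$ lies in no heavy block with probability at most $e^{-(h-1)/(2\sqrt h)}$. We may take
$$\kappa=1/\lambda+\lambda/h^2+e^{-(h-1)/(2\sqrt h)}.\qquad∎$$

**Corollary A.3.** *A chain of $h$ scopes, or of $h$ durations, forces a randomized CR of $\Omega(\log(h+1))$.*

*Proof.* Demand the words of a walk in order, with blocks as passes. By part 1, each purchase covers in expectation at most as many current and future words as its price. Thus $\mathbb E[\mathit{ALG}]\ge S$, while $\mathbb E[\mathit{OPT}]\le\kappa S$. Blocks can be realized as groups of items, or as time intervals by Lemma A.1. ∎

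## B Proof of Theorem 3.1

For $\psi\in[0,1]^P$, write $x_a=F(\psi_a)$ and $q_a=\prod_{b>a}(1-x_b)$. Suppose each type $a$ is marked independently with probability $x_a$. Then $q_a$ is the probability that $a$ is *exposed*, meaning that no type strictly above it is marked.

**Step 1: The CR of MMP is at most $\Gamma=\max_\psi\sum_a q_aF'(\psi_a)$.**

No pass contains more charge than its price, so $\sum_\xi y_\xi\le\mathit{OPT}$. This is the dual solution of Bar-Yehuda and Even (1981).

Parametrize the run by the total charge $s$ raised so far. A pass $R$ of type $a$ lies in a unique pass $R_b$ of each type $b>a$. Marks are permanent, so $R$ can be bought only if no $R_b$ is marked at the moment $R$ becomes marked. The indicative costs are deterministic and the thresholds are independent. Therefore
$$\Pr[R\text{ is bought}]\le\int\prod_{b>a}\big(1-F(\psi_s(R_b))\big)\,F'(\psi_s(R))\,d\psi_s(R).$$
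While $y_\xi$ rises, $c(R)\,d\psi_s(R)$ equals $ds$ if $\xi\in R$, and $0$ otherwise. Multiplying by $c(R)$ and summing gives $\mathbb E[\mathit{ALG}]\le\Gamma\sum_\xi y_\xi$.

**Step 2: General orders.**

Let $\mathrm{Ent}(x)=-x\ln x-(1-x)\ln(1-x)$. Reveal the antichain of maximal marked types one type at a time, from the top of a linear extension. The earlier answers determine whether $a$ is exposed. If it is, it belongs to the antichain with probability $x_a$, and otherwise it does not belong. The chain rule for entropy gives
$$\sum_a q_a\,\mathrm{Ent}(x_a)\le\Lambda\ln2 .$$
Put $B=\int_0^1 dx/(\mathrm{Ent}(x)+1/|P|)$, and define $F$ by $F(0)=0$ and $F'=B\,(\mathrm{Ent}(F)+1/|P|)$. Then $F(1)=1$ and $\Gamma\le B(\Lambda\ln 2+1)$.

The integrand is symmetric about $1/2$ and is at most $\min\{|P|,\,1/(x\ln(1/x))\}$. Since $|P|<2^\Lambda$, we get $B=O(\log(1+\Lambda))$. This proves part 2.

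**Step 3: The grid.**

Put $x_0=m/M$. We claim that if $0<x\le x_0$ and $x_a\ge x$ for all $a$ in a set $Q$, then
$$\sum_{a\in Q}q_a\le20\sqrt{mM/x}.\tag{1}$$
If $mMx\le1$, this follows from $|Q|\le mM$. Otherwise let $t=\lceil\sqrt{mMx}\rceil\le m$. Cut each side of the grid into $t$ nearly equal intervals. Each resulting tile has at most $4mM/t^2\le4/x$ types.

The tiles form $2t-1$ diagonals. Along a diagonal, every type of a higher tile lies above every type of a lower tile. Scan the types of $Q$ on one diagonal, tile by tile from the top. In expectation, at most $1/x$ are scanned before a marked one is found. No type in a later tile is exposed. Each diagonal therefore contributes at most $5/x$, and $10t/x\le20\sqrt{mM/x}$ proves (1).

Take $F(\psi)=\psi^\beta$ with $\beta=4+\ln(M/m)$. Then $F'(\psi_a)=\beta x_a^{1-1/\beta}$ and $x_0^{-1/\beta}\le e$.

For $x_a\ge x_0$, we have $F'(\psi_a)\le e\beta x_a$. The sum $\sum_a q_ax_a$ is the expected size of an antichain, so it is at most $m$. These types contribute at most $e\beta m$.

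For $x_a<x_0$, we have $F'(\psi_a)\le e\beta x_0(x_a/x_0)^{3/4}$. By (1), the types with $2^{-i}x_0\le x_a<2^{1-i}x_0$ contribute at most
$$e\beta x_0\,2^{3(1-i)/4}\cdot20\sqrt{2^imM/x_0}=O(\beta m\,2^{-i/4}).$$
Summing over $i\ge1$ gives $\Gamma=O(\beta m)=O(m\log(1+M/m))$.

**Step 4: Arbitrary starting slots.**

Following Meyerson, round each duration up to a power of two and allow only aligned intervals, keeping the prices. This gives a grid catalog. An original pass is covered by two aligned passes, and an aligned pass is covered by two original passes. Running MMP on the aligned catalog thus loses a factor of at most $4$. This proves part 1. ∎

## C Proof of Theorem 4.1

**Upper bounds.** In a $P$-catalog, buy the passes whose indicative cost reaches $1$. Each charge pays for at most $|P|$ passes.

For the $(K,L)$-problem, we use the rule of Coester and Turoczy (2026) for all groups at once. Raise the charge of an uncovered demand in slot $t$ until, for some group containing its item and some $j$, the group's charges in $(t-D_j,t]$ equal the corresponding price. Buy that pass, starting in slot $t$. No pass ever contains more charge than its price. Purchases with the same scope, group, and duration are paid for by disjoint windows. Hence each charge is used at most $KL$ times.

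**Lower bounds.** View the scopes as a tree with items at level $1$ and a root at level $L$. We show by induction on $j\ge1$ that $j$ durations admit adaptive games of bounded length that force ratios arbitrarily close to $jL$.

Take an old game that forces ratio $\rho$ and has $n$ items. Let $B\ge1$ bound its optimum. To construct the first game, use as the old game one item, one demand, and no passes, with $\rho=0$ and $B=1$.

Fix $\varepsilon\in(0,1)$. Add a duration covering the entire new game, with price $p_\ell=B(n/\varepsilon)^\ell$ at level $\ell$. Use a complete tree with branching greater than $n+(\rho+L)p_L+1$.

The adversary maintains a copy of the old tree in which no node has a new pass. It repeatedly plays the old game on this copy, in windows so far apart that no old pass meets two of them. When the user buys a new pass, the current play is aborted. If that pass is at the root, the game ends. Otherwise, the adversary replaces the node by an unused sibling and rebuilds its subtree there. The game also ends when $\mathit{ALG}\ge(\rho+L)p_L$, so its length is bounded.

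In the latter case, $\mathit{OPT}\le p_L$ gives ratio at least $\rho+L$. Otherwise the root pass was bought. Let $A_0$ be the spending on old passes, and let $N_\ell$ count the new passes bought at level $\ell$. Each completed play costs at least $\rho$ times its optimum, and there are $\sum_\ell N_\ell$ aborted plays. Thus
$$\rho\,\mathit{OPT}\le A_0+\rho B\sum_\ell N_\ell\le A_0+\rho\varepsilon\,\mathit{ALG},$$
which holds trivially when $\rho=0$.

At most $N_\ell+n\sum_{\ell'>\ell}N_{\ell'}$ nodes of level $\ell$ ever belong to the copy. Here the initial copy is counted against the root purchase. Buying new passes for all these nodes gives
$$\mathit{OPT}\le p_\ell N_\ell+\varepsilon\,\mathit{ALG}\qquad(1\le\ell\le L).$$
Adding the $L+1$ inequalities yields $(\rho+L)\mathit{OPT}\le(1+(\rho+L)\varepsilon)\mathit{ALG}$, which completes the induction.

For a general $P$, take $j=1$ and $L=|P|$, and assign the scopes along a linear extension. ∎

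## D A Covering Gadget

Fix an even $d=2r\ge4$ and numbers $p,\varepsilon\in(0,1)$. Set
$$\delta=\frac{\varepsilon}{d(2d+4)},\qquad Q=\Big\lceil\frac2{\varepsilon\delta^2}\Big\rceil,\qquad H=\mathbb Z_r^n,\qquad G=\mathbb Z_Q\times H.$$
We identify $H$ with the subgroup $\{0\}\times H$.

A *point* is a pair $(u,v)\in G^d\times G^d$. A *cell of layer $k$* is the set of points with prescribed values of $u_{\le k}$ and $v_{\ge k}$. It is *real* if $u_k+v_k\in H$, and this sum is then its *label*. Each layer has $\nu=|G|^{d+1}/Q$ real cells.

Write $x\to x'$ if $x'$ and $x+(1,\dots,1)$ differ in at most $pn/r$ coordinates. Let $\mathcal D$ consist of the points that lie in at least $r$ real cells and whose real labels, in layer order, satisfy $x^1\to x^2\to\cdots$.

For a *color* $\sigma\in[n]$, let $\mathcal F_\sigma$ consist of the real cells whose label has $x_\sigma=0$. It has $\nu/r$ cells in each layer. A *probe* is a uniformly random point among those all of whose $d$ cells are real. A probe need not belong to $\mathcal D$.

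**Lemma D.1.** *The following hold for all sufficiently large $n$.*

1. *Each point of $\mathcal D$ is covered by $\mathcal F_\sigma$ for all but at most $pn$ colors.*
2. *Let $U,W\subseteq G^d$. Let $\mathcal B$ be a family of at most $\nu/\varepsilon$ cells, real or not, covering $\mathcal D\cap(U\times W)$. The probability that a probe lies in $U\times W$ and in at most $r$ cells of $\mathcal B$ is at most $\varepsilon$.*

*Proof.* For part 1, consider the first $r$ real labels of the point. For all but at most $pn$ colors $\sigma$, their $\sigma$-coordinates are consecutive residues modulo $r$. One of these is $0$.

For part 2, form a layered graph with a copy of $G^d$ at each stage $0,\dots,d$. A cell of layer $k$ is the edge from $(u_{<k},v_{\ge k})$ at stage $k-1$ to $(u_{\le k},v_{>k})$ at stage $k$. Points $(u,v)$ correspond exactly to paths from $v$ at stage $0$ to $u$ at stage $d$.

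Call a path *admissible* if it starts in $W$ at stage $0$, avoids $\mathcal B$, and has successive real labels related by $\to$. For a node $w$ and $i\ge1$, let $X_i(w)$ be the set of last real labels of admissible paths to $w$ with exactly $i$ real edges. Put $X_0(w)=H$ if an admissible path with no real edge reaches $w$, and $X_0(w)=\emptyset$ otherwise. The *rank* of $w$ is the largest $i$ for which $X_i(w)$ has density at least $\delta$, or $-1$ if there is none.

Let $ww'$ be the $k$-th edge of the probe. Each endpoint is uniform, and given either endpoint the label is uniform. We bound the probabilities of two failures.

**Failure A: $\operatorname{rank}(w')<\operatorname{rank}(w)$.** Group the nodes of stage $k-1$ into lines of $|G|$ nodes that agree outside coordinate $k$. There are at most $d+2$ ranks. So with probability at least $1-(d+2)\delta$, at least $\delta|G|$ nodes on the line of $w$ have the rank of $w$.

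Suppose this holds and Failure A occurs. A non-real edge $w''w'\notin\mathcal B$ gives $X_i(w')\supseteq X_i(w'')$ for all $i$. Hence every non-real edge from those nodes to $w'$ is in $\mathcal B$. There are at least $(\delta-1/Q)|G|\ge\delta|G|/2$ such edges. The fraction of nodes at stage $k$ with this many incoming edges in $\mathcal B$ is at most
$$\frac{2|\mathcal B|}{\delta|G|^{d+1}}\le\frac{2}{\delta\varepsilon Q}\le\delta.$$
Thus Failure A has probability at most $(d+3)\delta$.

**Failure B: $ww'\notin\mathcal B$, $\operatorname{rank}(w)=i\ge0$, and $\operatorname{rank}(w')\le i$.** Condition on $w$. By concentration, with probability at least $1-\delta$ the edge's label $x'$ satisfies $x\to x'$ for some $x\in X_i(w)$. In that case, Failure B implies
$$x'\in X_{i+1}(w')\subseteq\bigcup_{j\ge1,\ j>\operatorname{rank}(w')}X_j(w').$$
This union depends only on $w'$ and has density at most $d\delta$. Since $x'$ is uniform given $w'$, Failure B has probability at most $(d+1)\delta$.

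With probability at least $1-d(2d+4)\delta=1-\varepsilon$, neither failure occurs in any layer. Suppose also that $v\in W$ and at most $r$ edges of the probe are in $\mathcal B$. The rank starts at $0$, never falls, and rises at least $r$ times. So an admissible path with at least $r$ real edges ends at $u$. This path is an uncovered point of $\mathcal D\cap(\{u\}\times W)$, which implies $u\notin U$. ∎

## E Proof of Theorem 4.2, Part 1

**Proposition E.1.** *Let $d=2r\ge4$ and $h\ge1$. A randomized CR of $\Omega(d\log(h+1))$ can be forced with $dh+1$ scopes and $d+1$ durations, and also with $d+1$ scopes and $dh+1$ durations. The types used form $d$ chains of size $h$ and one chain of size $1$, and these chains are pairwise incomparable.*

*Proof.* **Step 1: Parameters.** Take $S,Z,\kappa$ from Lemma A.2, and put
$$V=|Z|^d,\qquad\varepsilon=\frac1{4dV},\qquad\mu=\frac1{16V}.$$
Choose $p\le\mu\kappa/r$ such that $1/p$ is an integer greater than $1$. Take the gadget of Appendix D, with $n$ a multiple of $1/p$ large enough for Lemma D.1 and Step 5.

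For $(u,v)\in\mathcal D$, fix a set $Y(u,v)$ of exactly $pn$ colors that contains every color missing the point. Put $f=\binom n{pn}$ and $T=4f$. Choose $N$ with $fe^{-N/8}\le\mu$, and put $\Sigma=TN^T$.

**Step 2: Items and demands.** A *column* is a pair $\chi=(u,\zeta)\in G^d\times Z^d$. Take an auxiliary complete $N$-ary tree of height $T$. The items are the triples $(\chi,g,Y)$, where $g$ is a leaf and $Y$ is a set of $pn$ colors.

Give each non-root node $g$ an independent uniform permutation $\pi_g$ of the colors. Define *packets* of items by $I(g,\chi,Y)=\{(\chi,g,Y)\}$ at leaves, and otherwise by
$$I(g,\chi,Y)=\bigcup_{g'\text{ child of }g}I(g',\chi,\pi_{g'}(Y)).$$
For fixed $g$ and $\chi$, the $f$ packets divide the items of column $\chi$ below $g$ into equal parts.

The input has rounds $t=1,\dots,T$. In round $t$, each node of height $t$ receives $N^t$ *sessions*. Each round thus has $N^T$ sessions, and there are $\Sigma$ in total.

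A session of node $g$ has steps $(v,s)\in G^d\times[S]^d$, ordered lexicographically by $(v_d,s_d,\dots,v_1,s_1)$. For every $k$ and every value of $(v_{\ge k},s_{>k})$, draw a fresh independent walk. Let $z_k(v,s)$ be its $s_k$-th word, and write $z=(z_1,\dots,z_d)$. At step $(v,s)$, for every $u$ with $(u,v)\in\mathcal D$, demand all items of
$$I\big(g,\ (u,z(v,s)),\ Y(u,v)\big).$$

**Step 3: Passes.** A *lifetime pass* covers one item for the whole horizon. All lifetime passes have the same price, and together they cost $\Sigma\kappa/p$.

For $1\le k\le d$ and $0\le j<h$, a *short pass* of type $(k,j)$ covers the demands of one session with prescribed values of
$$u_{\le k},\quad z_{<k},\quad v_{\ge k},\quad s_{>k},\quad\text{and the $j$-block of }z_k.$$
Its price is $2^j\omega_k$, where $\omega_k=1/(\nu|Z|^{k-1}S^{d-k+1})$. We realize these passes in two ways.

- *Many scopes.* A group fixes $(u_{\le k},\zeta_{<k})$ and the $j$-block of $\zeta_k$. A run of steps fixes $(v_{\ge k},s_{>k})$.
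- *Many durations.* A group fixes $(u_{\le k},\zeta_{<k})$. A run of steps fixes $(v_{\ge k},s_{>k})$ and the $j$-block of $z_k$.

In both cases the groups are nested and so are the runs. Apply Lemma A.1 within each session, and place the sessions far apart. Then a pass with any starting slot covers a subset of the demands of one pass described above, and a suitable starting slot covers all of them. Arrival times reveal nothing about future words.

Increasing $k$ narrows the scope and lengthens the duration. The lifetime type is narrowest and longest. The numbers of scopes and durations, and the incomparabilities, are therefore as claimed.

**Step 4: The offline cost.** Give the root any color. Give each child $g'$ of $g$ the color $\sigma_{g'}=\pi_{g'}(\sigma_g)$. Buy the lifetime pass of $(\chi,g,Y)$ whenever $\sigma_g\in Y$. This is a fraction $p$ of the items, and costs $\Sigma\kappa$. By induction on height, it covers every packet $I(g,\chi,Y)$ with $\sigma_g\in Y$.

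Each remaining demand in a session of $g$ has its point in a cell of $\mathcal F_{\sigma_g}$. For each such cell of layer $k$, and each value of $(z_{<k},s_{>k})$, buy a cheapest block cover of the corresponding walk. The expected cost per session is at most
$$\sum_{k=1}^d\frac\nu r\,|Z|^{k-1}S^{d-k}\cdot\omega_k\kappa S=2\kappa.$$
Hence
$$\mathbb E[\mathit{OPT}]\le3\kappa\Sigma.\tag{2}$$

**Step 5: The online cost of a session.** Fix a lazy deterministic algorithm and a session of node $g$ in round $t$. Call a column $\chi$ *spoiled at $g$* if, by the end of round $t$, some packet $I(g,\chi,Y)$ is fully covered by lifetime passes. Let $\gamma$ be the fraction of columns spoiled at $g$.

A *unit* of layer $k$ is a value of $(u_{\le k},z_{<k},v_{\ge k},s_{\ge k})$, and it has weight $\omega_k$. When the algorithm buys a pass of type $(k,j)$, *credit* the units that agree with its prescribed values and whose $s_k$ is a current or future position of the walk in its block. Let $X$ be the total weight of credited units in the session. By Lemma A.2, each purchase credits, in conditional expectation, weight at most its price. So $\mathbb E[X]$ is at most the expected spending on short passes in the session.

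Let $\mathcal E$ be the following event. For every $k$, every $(v_{>k},s_{>k})$, every coset $C$ of $H$, and every word of $Z$, the fraction of pairs $(v_k,s_k)\in C\times[S]$ for which $z_k$ equals that word is at most $(1+1/d)/|Z|$.

Each such fraction is an average of $r^n$ independent variables in $[0,1]$ with mean $1/|Z|$. For large $n$, therefore,
$$\Pr[\mathcal E\text{ fails}]\le d\,(Qr^nS)^d\,|Z|\,e^{-2r^n/(d|Z|)^2}\le\tfrac14 .$$

Fix an outcome of the whole input in which $\mathcal E$ holds. Draw a probe $(u,v)$ and an independent uniform $s$. Together with $z(v,s)$, they select one unit in each layer. Given $(u_{\le k},v_{\ge k},s_{\ge k})$, the pairs $(v_i,s_i)$ with $i<k$ are independent, and each is uniform on a set $C\times[S]$. Reveal them for $i=k-1,\dots,1$. By $\mathcal E$, a given unit of layer $k$ is selected with probability at most
$$\frac1{\nu S^{d-k+1}}\Big(\frac{1+1/d}{|Z|}\Big)^{k-1}\le e\,\omega_k.$$
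Thus the expected number of selected units that are credited is at most $eX$.

Suppose first that $X\le d$. Since $\omega_k\ge1/(\nu V)$, at most $d\nu V\le\nu/\varepsilon$ units are credited. For fixed $s$ and $\zeta\in Z^d$, put
$$W=\{v:z(v,s)=\zeta\},\qquad U=\{u:(u,\zeta)\text{ is not spoiled at }g\}.$$
Let $\mathcal B$ consist of the cells $(u_{\le k},v_{\ge k})$ for which the unit $(u_{\le k},\zeta_{<k},v_{\ge k},s_{\ge k})$ is credited. Each point of $\mathcal D\cap(U\times W)$ generates a demand for an item without a lifetime pass. A short pass serves that demand, so $\mathcal B$ covers the point.

Apply Lemma D.1, sum over $\zeta$, and average over $s$. The probability that column $(u,z(v,s))$ is unspoiled and at most $r$ selected units are credited is at most $V\varepsilon\le1/4$. Since $u$ is uniform, the probability that this column is spoiled is at most $V\gamma$. Therefore $eX\ge r(3/4-V\gamma)$.

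This inequality also holds when $X>d$. Taking expectations over the input, and allowing for the failure of $\mathcal E$, we obtain
$$e\,\mathbb E[X]\ge r\big(\tfrac12-V\,\mathbb E[\gamma]\big).\tag{3}$$

**Step 6: Few columns are spoiled.** Fix a node $g$ of height $t$ and a column $\chi$. Among the items of $\chi$ below $g$, let $a$ and $a'$ be the fractions with lifetime passes before and after round $t$.

Condition on all randomness used before round $t$. The permutations of the children of $g$ are still independent and uniform. For each $Y$, the fraction of $I(g,\chi,Y)$ without lifetime passes at the start of the round is thus an average of $N$ independent variables in $[0,1]$. This average has mean $1-a$.

If $a\le1/2$, all $f$ of these fractions are at least $1/4$, except with probability $fe^{-N/8}\le\mu$. Spoiling the column then requires $a'-a\ge1/(4f)$. Consequently,
$$\Pr[\chi\text{ is spoiled at }g]\le2\,\mathbb E[a]+4f\,\mathbb E[a'-a]+\mu.$$
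Let $\phi$ be the expected fraction of all items with lifetime passes at the end. Average the inequality over columns, nodes, and the $T=4f$ rounds. The middle term telescopes, so the average of $\mathbb E[\gamma]$ over all sessions is at most $3\phi+\mu$.

**Step 7: Conclusion.** If $\phi\ge\mu$, lifetime passes cost the algorithm at least $\mu\Sigma\kappa/p\ge r\Sigma$ in expectation. Otherwise the average of $\mathbb E[\gamma]$ is at most $4\mu=1/(4V)$, and (3) gives $\mathbb E[\mathit{ALG}]\ge r\Sigma/(4e)$. By (2), the CR is at least $r/(12e\kappa)=\Omega(d\log(h+1))$. ∎

We now prove part 1 of Theorem 4.2. If $m\le4$, apply Corollary A.3 with $h=M$. Otherwise let $d$ be the largest even integer below $m$, and put $h=\lfloor(M-1)/d\rfloor$. Then $d\ge m/2$ and $h+1\ge\max\{2,M/m\}$. One of the two realizations fits within $K$ durations and $L$ scopes, and gives $\Omega(m\log(1+M/m))$. ∎

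## F Proof of Theorem 4.2, Part 2

Two chains are *incomparable* if every element of one is incomparable with every element of the other. Let $b$ be the largest product $d'j$ such that $P$ contains $d'$ pairwise incomparable chains of size $2^j-1$, where $j\ge1$. These chains generate $2^b$ antichains, so $b\le\Lambda$.

**Lemma F.1.** $\Lambda=O(b\log^2(1+b))$.

*Proof.* The largest antichain has size $w\le b$. By Dilworth's theorem, $P$ is a disjoint union of $w$ chains $C_1,\dots,C_w$. Each has fewer than $2^{b+1}$ elements. Antichains correspond bijectively to downward-closed sets. Such a set is determined by the vector $x$, where $x_i$ counts its elements in $C_i$.

We claim that, given $\lfloor x/2^{2j}\rfloor$, the vector $q=\lfloor x/2^j\rfloor$ has at most $2^b(2w+3)^w$ possible values.

Let $a_i(t)$ be the $(t2^j)$-th smallest element of $C_i$. Call $i$ *inner* if both $a_i(q_i)$ and $a_i(q_i+1)$ exist. Otherwise $q_i$ is $0$ or $\lfloor|C_i|/2^j\rfloor$. For inner $i$, the downward-closed set contains $a_i(q_i)$ but not $a_i(q_i+1)$. Let $I_i$ consist of the $2^j-1$ elements of $C_i$ strictly between them.

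Suppose an element of $I_i$ is below an element of $I_k$, where $i\ne k$. Then $a_i(q_i)<a_k(q_k+1)$, and there are two cases.

- If $a_i(q_i)<a_k(q_k)$, downward closure gives $q_i=\max\{t:a_i(t)<a_k(q_k)\}$. So $q_k$ determines $q_i$.
- Otherwise $q_k+1=\min\{t:a_i(q_i)<a_k(t)\}$. So $q_i$ determines $q_k$.

In each case, draw an arc from the determining index to the determined one. Choose one *root* in each strongly connected component with no incoming arc. Every inner index is reachable from a root. No arc joins two roots, so their chains $I_i$ are pairwise incomparable. Hence there are at most $b/j$ roots.

Choose a spanning forest directed away from the roots. For each index, record either its extreme value, or that it is a root, or its parent and the rule that applies. This gives at most $2w+3$ choices per index. Each root has at most $2^j$ possible values, giving at most $2^b$ choices in total. These data determine $q$, which proves the claim.

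We have $\lfloor x/2^j\rfloor=0$ for $j\ge b+1$. Apply the claim along the powers of two down to $j=1$, and then record the last bit of each $x_i$. This gives
$$\Lambda\le\big(1+\log_2(b+1)\big)\big(b+b\log_2(2b+3)\big)+b.\qquad∎$$

Take $d'$ chains of size $h=2^j-1$ with $d'j=b$. If $d'\le4$, use Corollary A.3 with scopes on one chain. Otherwise use Proposition E.1 with $d$ the largest even integer below $d'$, and take the lifetime type from a remaining chain. In the realization with many scopes, the groups and runs are deterministic. Each used type is thus a fixed partition of the pairs (item, step).

Give every other type the common refinement of the partitions of the used types above it, or the trivial partition if there are none. With the prices of Appendix A, this is a $P$-catalog forcing ratio $\Omega(b)$. Lemma F.1 and $b\le\Lambda$ give $b=\Omega(\Lambda/\log^2(1+\Lambda))$. ∎

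## G Proof of Theorem 5.1

**Upper bound.** Let $a^*$ and $f^*$ be the final costs of the two simulated algorithms. Consider the last demand at which each is followed. Algorithm 2 spends at most $\min\{a^*,\theta f^*\}$ on passes of the first, and at most $\min\{f^*,a^*/\theta\}$ on passes of FTP. Its cost is therefore at most $\min\{(1+\theta)f^*,(1+1/\theta)a^*\}$. Take expectations and apply Theorems 3.1 and 4.1.

**Lower bounds.** Take a hard instance of the $(K-1,L-1)$-problem that forces ratio $\rho'$. We may take $\rho'=\Omega(KL)$ in the deterministic case and $\rho'=\Omega(\log\binom{K+L}K)$ in the randomized case. Let $B$ bound the cost of serving one copy by buying a cheapest pass for each demand.

Add a scope containing all items and a duration covering the horizon. Give every new type a large price $C$. All new passes are then dominated by one *top pass* that covers everything. The predicted plan consists of this pass.

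We play copies of the hard instance far apart in time. At any point, the input can be *extended* by enough isolated demands that covering them by old passes costs at least $C$. On the extended input, the prediction is optimal, and the algorithm pays at least $C$ beyond its earlier spending on old passes. Consistency therefore bounds the expectation of that earlier spending by $\theta C$.

In the deterministic case, the algorithm must buy the top pass before spending more than $\theta C$ on old passes. Stop at that purchase. Then $\mathit{OPT}\le\theta C/\rho'+B$, so the ratio is at least $\rho'/(2\theta)$ for large $C$.

In the randomized case, let $o$ be the expected optimum of one copy. Play $n$ independent copies and set $C=n\rho'o/(4\theta)$, with $n$ large enough that $B\le\theta C$. Let $q$ be the probability that the top pass is bought during these copies.

Suppose a copy begins without the top pass. If that pass is bought during the copy, the copy could instead be finished with old passes for at most $B$. Thus the spending on old passes in this copy, plus $B$ if the top pass is bought in it, has conditional expectation at least $\rho'o$. Summing over the copies gives
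$$\theta C\ge(1-q)\,n\rho'o-B\ge4(1-q)\theta C-\theta C.$$
Hence $q\ge1/2$. Without the extension, the expected cost is at least $C/2$ and the expected optimum is at most $no$. The robustness is therefore at least $\rho'/(8\theta)$. ∎
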